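# Admissible improvements on the sample mean direction for truncated spherical parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartigan proved that, for a normal mean in a convex set, the Bayes estimator under the uniform prior is never worse than the usual estimator. We study the same question for the mean direction of a Langevin (von Mises–Fisher) distribution on the unit sphere of $\mathbb R^p$, with known concentration and cosine loss. For $p\ge3$ the answer depends on the curvature of the boundary. Let the parameter space be an intersection of caps of radius $r<\pi/2$, with nonempty interior and diameter $D$. If $D<\pi/2$ and $\cot r\ge20\tan D$, the uniform Bayes estimator, which is admissible, dominates the sample mean direction for every sample size, concentration and $p\ge3$. For any $r<\pi/2$ it dominates in large samples. Convexity alone is not enough: on a spherical polytope with $p\geq 3$, every fixed prior with a smooth positive density fails in large samples. A small mass on the boundary removes this obstruction. For $p\ge2$ and every proper region that is convex or has a $C^2$ boundary, we give explicit admissible estimators that dominate in large samples.

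## 1. Introduction

When a parameter is known to lie in a subset of its natural range, the unrestricted estimator can usually be improved. It is much harder to find an improvement that is itself admissible; see [13, 19]. Katz [8] found one for a nonnegative normal mean by truncating the uniform prior, and the method applies to many location families on the line [4, 14]. The main multivariate result is due to Hartigan [6]. If a normal mean lies in a convex set with nonempty interior, the Bayes estimator under the uniform prior on that set has quadratic risk no larger than that of the observation.

Less is known for directions. Rueda, Fernández and Peddada [18] treated order restrictions on the circle. Kanika and Kumar [7] proved that projection on an arc of length at most $\pi$ improves the sample mean direction. They obtained further improvements by adapting the method of Moors [16], and asked for extensions to spheres of higher dimension. Their improved estimators are not shown to be admissible, and projection on the convex closure gains nothing when the arc is longer than $\pi$. McCormack and Hoff [15] observed that shrinkage can fail on positively curved spaces. Second-order minimax theory is available for bounded Euclidean sets [1, 9, 10] and for manifolds without boundary [2]. We know of no spherical version of Hartigan's theorem.

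Let $\mathbb S$ be the unit sphere of $\mathbb R^p$, with dimension $d=p-1$ and surface measure $\sigma$. We observe a random sample $X_1,\dots,X_n$ from the Langevin distribution $\mathrm L(\theta,\kappa)$, with density
$$
e^{\kappa\theta\cdot x}/\Lambda(\kappa),\qquad x\in\mathbb S .
$$
The concentration $\kappa>0$ is known, and $\theta\in\Omega\subset\mathbb S$. Estimators take values in $\mathbb S$. The loss is $1-\theta\cdot\delta$, which is the loss of [7] when $p=2$, and the risk is denoted by $\mathcal R(\theta,\delta)$. Write $\sum X_i=R\bar X$ with $|\bar X|=1$. The sample mean direction $\bar X$ has constant risk $\mathcal R_0$.

We show that the curvature of the sphere works against the uniform prior, and that the curvature of $\partial\Omega$ can compensate for it. For $p\ge3$, Theorem 3.1 gives a finite-sample dominance condition that involves neither $n$, $\kappa$ nor $p$. Hartigan's inequality for convex bodies is a limiting case. Theorem 3.2 shows that in large samples any uniformly curved boundary is enough, while a flat piece of boundary destroys dominance. Theorem 4.1 gives admissible improvements in large samples for all convex regions and all smooth regions, including arcs longer than $\pi$.

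The starting point is Hartigan's idea of integrating by parts both in the observation and in the parameter. On the sphere this leaves a negative remainder. The main step is a dimension-free bound for that remainder by an integral over $\partial\Omega$.

Section 2 contains definitions and a risk identity. Section 3 treats the uniform prior, and Section 4 treats priors with mass on the boundary. Proofs are collected in the Appendix.

## 2. Definitions and preliminary results

The symbols $\nabla$, $\operatorname{div}$ and $\Delta$ refer to $\mathbb S$. Radii and diameters are angles, and $|\cdot|$ is the Euclidean norm. We put $A(\kappa)=\mathsf E(\theta\cdot X_1)$ and $I=\kappa A(\kappa)$.

### 2.1. Convexity

A subset of $\mathbb S$ is *convex* if the cone that it generates is convex.

**Definition 2.1 (Region).** A *region* is a compact connected set $\Omega\ne\mathbb S$ that is the closure of its nonempty interior, and is either convex or has a $C^2$ boundary. A *polytope* is a region that is a finite intersection of closed hemispheres.

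Throughout, $\Omega$ is a region with diameter $D$. Its boundary is Lipschitz. We write $\sigma_\partial$ for the $(d-1)$-dimensional surface measure on $\partial\Omega$, which is counting measure when $d=1$. The inward unit normal $N=N(u)$ exists almost everywhere and is orthogonal to $u$. If $\Omega$ is convex, then $\theta\cdot N\ge0$ for all $\theta\in\Omega$.

**Definition 2.2 ($r$-convex).** For $0<r<\pi/2$, a region is *$r$-convex* if it is an intersection of caps $\{u:e\cdot u\ge\cos r\}$, $e\in\mathbb S$.

A cap of smaller radius is $r$-convex. Each boundary point $u$ of an $r$-convex region lies on the boundary of a cap of radius $r$ containing the region. Where $N$ exists, that cap has centre $(\cos r)u+(\sin r)N$. Hence
$$
\theta\cdot N(u)\ge(\cot r)(1-\theta\cdot u),\qquad\theta\in\Omega. \tag{2.1}
$$

### 2.2. Bayes estimators

Let $\Pi$ be a finite measure on $\Omega$ with a nonzero absolutely continuous part. For $K>0$, define
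$$
m(x)=\int u\,e^{Kx\cdot u}\,\Pi(du),\qquad \delta(x)=\frac{m(x)}{|m(x)|},
$$
and
$$
g(\theta,K)=\mathsf E\{\theta\cdot\delta(X)-\theta\cdot X\},\qquad X\sim\mathrm L(\theta,K).
$$

**Lemma 2.1.** *The Bayes estimator $\delta_\Pi$ equals $\delta(\bar X)$ with $K=\kappa R$. It is admissible, and it takes values in $\Omega$ when $\Omega$ is convex. The law of $R$ does not depend on $\theta$, and*
$$
\mathcal R_0-\mathcal R(\theta,\delta_\Pi)=\mathsf E\,g(\theta,\kappa R). \tag{2.2}
$$

Thus $g$ is the reduction in risk conditional on $R$.

### 2.3. A risk identity

Fix $K$, $\theta$ and a point $x\in\mathbb S$ with $m(x)\ne0$, and write $\delta=\delta(x)$. Let $\langle\cdot\rangle$ and $\operatorname{Var}$ denote mean and variance under the posterior, which is proportional to $e^{Kx\cdot u}\Pi(du)$. Decompose
$$
x=c\delta+\xi,\qquad\theta=t\delta+\tau,\qquad u=u_0\delta+v,\qquad \xi,\tau,v\perp\delta .
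$$
Then $\langle v\rangle=0$. Put
$$
\rho=\langle u_0\rangle,\qquad y=1-c,\qquad z=\tau\cdot\xi,\qquad s=\theta\cdot x=ct+z,\qquad a=t+\rho-\rho^{-1}.
$$
For a smooth tangent field $F=F(u)$, define
$$
\Phi(F)=-\rho^{-1}\langle\operatorname{div}F+Kx\cdot F\rangle .
$$
We shall use the fields
$$
V_e(u)=e-(e\cdot u)u,\qquad Y(u)=u_0(\theta-u)+(1-\theta\cdot u)\delta,
$$
and the quantities
$$
B=\Phi(V_\delta),\qquad H=\Phi(Y),\qquad Q=\frac K\rho\big\langle|\xi|^2|v|^2-(\xi\cdot v)^2\big\rangle\ge0 .
$$
Finally, let $W(x)=\delta-cx$, a tangent field in the variable $x$, and set
$$
G(x)=2K(t-s)-\operatorname{div}W-K\theta\cdot W .
$$

**Proposition 2.1.** *If $m$ has no zero on $\mathbb S$, then $2Kg(\theta,K)=\mathsf E\,G(X)$. Wherever $m\neq0$, we have $H=B-Kz$ and*
$$
G=cH-2Kyz+Kty^2-Q, \tag{2.3}
$$
$$
G=(1+y)H-2dy+Kay^2+\frac K\rho\operatorname{Var}\{(x-\delta)\cdot u\}. \tag{2.4}
$$

The term $H$ corresponds to the boundary term in Hartigan's proof. The remaining terms vanish in the Euclidean limit, and $-2dy$ is the one that has to be controlled.

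## 3. Uniform priors on convex parameter spaces

Let $\delta_U$ be the Bayes estimator for $\Pi=\sigma|_\Omega$, and put $\nu(du)=e^{Kx\cdot u}\sigma_\partial(du)/|m(x)|$. For this prior the divergence theorem gives
$$
\Phi(F)=\int F\cdot N\,d\nu,\qquad
H=\int\{u_0\,\theta\cdot N+(1-\theta\cdot u)\,\delta\cdot N\}\,d\nu . \tag{3.1}
$$
Define
$$
J=\int(1-\theta\cdot u)\,d\nu,\qquad |\tau\wedge\xi|^2=|\tau|^2|\xi|^2-z^2,\qquad
\omega=\frac12\Big(\frac{\operatorname{Var}u_0}{t\rho}\Big)^{1/2}.
$$

**Lemma 3.1.** *Let $p\ge3$, let $\Omega$ be convex, and let the prior be uniform. If $c\ge0$ and $t>0$, then*
$$
(1-\omega)\big(tQ+K|\tau\wedge\xi|^2\big)+(d-1)z\le2(|\xi|+c|\tau|)J. \tag{3.2}
$$

By (2.1) and (3.1), a curved boundary makes $H$ large compared with $J$. The next lemma says how large it must be.

**Lemma 3.2.** *In the setting of Lemma 3.1, let $D<\pi$, $k>0$ and $\varepsilon=(d/K)^{1/2}\le\min\{1/3,k/20\}$. Then $G(x)\ge0$ at every $x$ where*
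$$
H\ge kJ,\quad t>0,\quad a\ge0,\quad\omega\le\tfrac14,\quad|\xi|\le k/8,\quad c\ge\max\{0.7,\ |\xi|\tan(D/2)\}.
$$

These lemmas yield the main result.

**Theorem 3.1.** *Let $p\ge3$, and let $\Omega$ be an $r$-convex region with diameter $D$.*

*(i) If $D<\pi/2$ and*
$$
\cot r\ge20\tan D, \tag{3.3}
$$
*then, for every $n\ge1$ and $\kappa>0$, the admissible estimator $\delta_U$ satisfies*
$$
\mathcal R(\theta,\delta_U)<\mathcal R_0\qquad\text{for all }\theta\in\Omega .
$$
*These conditions hold whenever $r\le0.15$.*

*(ii) If $D\le\pi/6$, then $g(\theta,K)>0$ for all $\theta\in\Omega$ and all $K\ge400(p-1)\tan^2r$.*

**Remark 3.1.** The boundary curvature required by (3.3) tends to zero with the diameter. To recover the Euclidean theorem, take a body in $\mathbb R^d$ that is an intersection of balls of one radius. Scale it by $\kappa^{-1/2}$ and map it stereographically to $\mathbb S$. Part (i) applies when $\kappa$ is large, and $\kappa\to\infty$ with $n=1$ gives Hartigan's inequality for that body. Such bodies are dense among all convex bodies.

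We next consider sets of any size, and show that the curvature assumption cannot be dropped. Let $Z_1$ be standard normal, and put
$$
M(q)=e^{-q^2/2}\Big/\int_{-\infty}^qe^{-w^2/2}\,dw,\qquad \mu_j=\mathsf E\,M(Z_1)^j .
$$

**Theorem 3.2.** *Let $p\ge3$.*

*(i) If $\Omega$ is $r$-convex for some $r<\pi/2$, there is a constant $C_\Omega$ such that $\mathcal R(\theta,\delta_U)<\mathcal R_0$ for all $\theta\in\Omega$ whenever $n\kappa^2\ge C_\Omega$.*

*(ii) If $\Omega$ coincides with a hemisphere near $\theta\in\partial\Omega$, then, for fixed $\kappa$,*
$$
\lim_{n\to\infty}n^2\{\mathcal R(\theta,\delta_U)-\mathcal R_0\}=\frac{(p-2)\mu_2}{4I^2}>0 .
$$

*(iii) Let $\Omega$ be a polytope. Fix $\kappa$ and a prior $\Pi$ whose density on $\Omega$ extends to a smooth positive function on a neighbourhood of $\Omega$. Then there is $\theta\in\Omega$ such that $\mathcal R(\theta,\delta_\Pi)>\mathcal R_0$ for all large $n$.*

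**Remark 3.2.** For each fixed $p\ge3$, the order $\tan^2r$ in Theorem 3.1(ii) is sharp. Let $0<k_0<\mu_2/(2\mu_1)$ and $K=k_0^2\tan^2r$. Section A.7 shows that, for all $r$ near $\pi/2$, some $r$-convex region with $D\le\pi/6$ has a point where $g(\theta,K)<0$.

### 3.1. Applications of Theorems 3.1 and 3.2

**Example 3.1 (Angular bounds).** Let $p\ge3$, and suppose that $\theta$ lies within angles $r_1,\dots,r_l<\pi/2$ of known directions. If these constraints define a set with nonempty interior, that set is $r$-convex with $r=\max r_i$. Hence $\delta_U$ is an admissible improvement on $\bar X$ in all large samples. Under the conditions of Theorem 3.1(i), it is one for every $n$ and $\kappa$.

**Example 3.2 (Sign and order restrictions).** The hemisphere $\theta_1\ge0$, the nonnegative orthant and the set $\theta_1\le\dots\le\theta_p$ are polytopes. Hartigan's theorem covers the corresponding cones for a normal mean. For a direction with $p\ge3$, neither the uniform prior nor any other fixed smooth positive density gives dominance in large samples.

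## 4. Priors with mass on the boundary

In view of Theorem 3.2(iii), we add to the prior a singular part that decreases with $n$. Let $\lambda_1(\Omega)$ be the first Dirichlet eigenvalue of $-\Delta$ on the interior of $\Omega$.

**Theorem 4.1.** *Let $p\ge2$, let $\Omega$ be any region, and fix $\kappa>0$. Suppose that $\varphi$ is smooth and positive on a neighbourhood of $\Omega$, and that $\Delta\varphi\le-\lambda\varphi$ on $\Omega$ for some $\lambda>0$. Let $\delta_n$ be the Bayes estimator for*
$$
\Pi_n=\varphi^2\,\big(\sigma|_\Omega+n^{-3/4}\sigma_\partial\big).
$$
*Then $\delta_n$ is admissible for every $n$, and*
$$
\sup_{\theta\in\Omega}\mathcal R(\theta,\delta_n)\le\mathcal R_0-\frac{2\lambda-o(1)}{n^2I^2}. \tag{4.1}
$$
*In particular, $\delta_n$ dominates $\bar X$ for all large $n$. Such a function $\varphi$ exists for every $\lambda\in(0,\lambda_1(\Omega))$, and no sequence of estimators satisfies (4.1) with $\lambda>\lambda_1(\Omega)$.*

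Squared eigenfunction priors and the eigenvalue bound come from Levit [10] and Bickel [1]; see also [2, 9]. The contribution here is the boundary mass. It makes the bound hold for a proper Bayes estimator on all of $\Omega$, including edges and corners.

### 4.1. Applications of Theorem 4.1

**Example 4.1 (All convex regions).** A convex region lies in a hemisphere $\{e\cdot u\ge0\}$. There $\varphi(u)=1+\log(1+e\cdot u)$ satisfies
$$
\Delta\varphi=-\frac{1+(d-1)e\cdot u}{1+e\cdot u}\le-\frac{\varphi}{4}.
$$
This one function covers all the restrictions of Example 3.2.

**Example 4.2 (Arcs).** Let $p=2$ and $\Omega=[0,b]$ with $0<b<2\pi$. Choose $b'>b$ and $\varphi(\alpha)=\cos\{\pi(\alpha-b/2)/b'\}$. If $\bar\alpha$ is the sample mean direction, then $\delta_n$ is the argument of
$$
\int_0^b f(\alpha)\,d\alpha+n^{-3/4}\{f(0)+f(b)\},\qquad
f(\alpha)=\varphi(\alpha)^2e^{i\alpha+\kappa R\cos(\alpha-\bar\alpha)} .
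$$
It is admissible, and it dominates $\bar\alpha$ for large $n$. This includes the case $b>\pi$ of [7, Example 3.1], where the convex closure is the whole circle. In that case $\delta_n$ may take values outside the arc.

## 5. Concluding remarks

For a normal mean, convexity guarantees that truncating the uniform prior does not increase the risk. For a Langevin mean direction with $p\ge3$, flat faces defeat this guarantee and sufficient boundary curvature restores it. In large samples, prior mass on the boundary can take the place of curvature.

The constants in Theorem 3.1 have not been optimized, and the largest radius for which dominance holds for all $n$ and $\kappa$ remains open. The sample size thresholds in Theorems 3.2 and 4.1 are not explicit. All comparisons are with $\bar X$ and assume that $\kappa$ is known.

## Appendix

### A.1. Proof of Lemma 2.1

The posterior loss of an action $e$ is $1-e\cdot\langle u\rangle$. It has the unique minimizer $\delta$ when $m\ne0$. The function $q\mapsto\int e^{q\cdot u}\Pi(du)$ is strictly convex on $\mathbb R^p$, so its gradient has at most one zero. The Bayes rule is therefore almost surely unique. Since all the sampling laws are equivalent, it is admissible. If $\Omega$ is convex, then $m$ is a nonzero element of the cone generated by $\Omega$.

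Under uniform sampling, $\bar X$ is uniform and independent of $R$. The likelihood ratio with respect to uniform sampling is proportional to $e^{\kappa R\theta\cdot\bar X}$. This gives the standard facts [12] that $\bar X\mid R\sim\mathrm L(\theta,\kappa R)$, and that the law of $R$ has density proportional to $\Lambda(\kappa R)$ with respect to its law under uniform sampling. Equation (2.2) follows. ∎

### A.2. Proof of Proposition 2.1

The divergence theorem gives Stein's identity on the sphere, $\mathsf E(\operatorname{div}W+K\theta\cdot W)=0$; see, for example, [5]. This proves the first assertion.

As a function on $\mathbb R^p$, $\delta$ has Jacobian $(K/\rho)\langle vu^T\rangle$. Therefore
$$
\operatorname{div}W=\frac K\rho\big\langle|v|^2-(\xi\cdot v)(cu_0+\xi\cdot v)\big\rangle-dc .
$$
Since $\operatorname{div}V_e=-d\,e\cdot u$ and $x\cdot V_\delta=c|v|^2-u_0\,\xi\cdot v$, we have
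$$
B=d-\frac K\rho\big\langle c|v|^2-u_0\,\xi\cdot v\big\rangle . \tag{A.1}
$$
As $|\xi|^2=1-c^2$, it follows that $-\operatorname{div}W=cB-Q$.

The field $Y-V_\delta=u_0\theta-(\theta\cdot u)\delta$ is an infinitesimal rotation, so it has divergence zero. Also $\langle x\cdot(Y-V_\delta)\rangle=\rho z$. Hence $H=B-Kz$. From $\theta\cdot W=t-cs$ and $s=ct+z$, we obtain
$$
G=Kty^2-(1+y)Kz+cB-Q .
$$
Substituting $B=H+Kz$ gives (2.3). Substituting $Kz=B-H$ gives $G=(1+y)H+Kty^2-(2yB+Q)$. By (A.1) and $\langle v\rangle=0$,
$$
\begin{aligned}
2yB+Q&=2dy+\frac K\rho\big\langle y^2|v|^2+2y(u_0-\rho)\,\xi\cdot v-(\xi\cdot v)^2\big\rangle\\
&=2dy+\frac K\rho\big\{y^2(1-\rho^2)-\operatorname{Var}(\xi\cdot v-yu_0)\big\}.
\end{aligned}
$$
Since $\xi\cdot v-yu_0=(x-\delta)\cdot u$, this proves (2.4). ∎

### A.3. Proof of Lemma 3.1

*Step 1.* We show that
$$
\int(e\cdot u)(e\cdot N)\,d\nu\le0\qquad\text{for every unit vector }e\perp\delta. \tag{A.2}
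$$
We differentiate a Brunn–Minkowski type inequality, an idea used by Colesanti [3]. Let $\mathcal C$ be the cone generated by $\Omega$, let $\mathbb B$ be the unit ball, and put
$$
f(\eta)=\int_{\mathcal C\cap(\mathbb B+\eta e)}e^{Kx\cdot q}\,dq .
$$
Marginals of log-concave functions are log-concave (Prékopa [17]), so $f$ is log-concave.

For $|\eta|<1$, the maps $T_\eta(u)=(u+\eta e)/|u+\eta e|$ are diffeomorphisms of $\mathbb S$, with velocity $V_e$ at $\eta=0$. Differentiating the position of the ball gives
$$
f'(\eta)=e^{K\eta x\cdot e}f_1(\eta),\qquad f_1(\eta)=\int_{T_\eta^{-1}\Omega}(e\cdot u)e^{Kx\cdot u}\,d\sigma .
$$
Now $f_1(0)=e\cdot m=0$. By log-concavity, $f_1(\eta)\le0$ for small $\eta>0$. Thus
$$
0\ge f_1'(0)=-\int_\Omega\operatorname{div}\{(e\cdot u)e^{Kx\cdot u}V_e\}\,d\sigma=|m|\int(e\cdot u)(e\cdot N)\,d\nu .
$$

*Step 2.* Put $Q'=(K/\rho)\langle z|v|^2-(\tau\cdot v)(\xi\cdot v)\rangle$. We claim that
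$$
Q'\le2|\tau|J. \tag{A.3}
$$
We may assume $\tau\ne0$. Let $w$ be the projection of $u$ on the $(d-1)$-dimensional space orthogonal to $\theta$ and $\delta$, and let $(e_i)$ be an orthonormal basis of that space. Consider the tangent field
$$
F_1=(\tau\cdot u)w-|w|^2\tau=\sum_i(e_i\cdot u)\{(\tau\cdot u)e_i-(e_i\cdot u)\tau\}.
$$
The fields in braces are infinitesimal rotations. So $\operatorname{div}F_1=(d-1)\tau\cdot v$, which has posterior mean zero. Also $x\cdot F_1=(\tau\cdot v)(\xi\cdot v)-z|v|^2$. Hence $\Phi(F_1)=Q'$.

Since $\tau\cdot\theta=|\tau|^2$,
$$
F_1-|\tau|^2w=\{\tau\cdot(u-\theta)\}w-|w|^2\tau .
$$
The two terms on the right are orthogonal. Their sum has norm at most $|\tau||w||u-\theta|\le2|\tau|(1-\theta\cdot u)$. By (A.2), $\int w\cdot N\,d\nu\le0$. So (3.1) gives (A.3).

*Step 3.* Let $S=\delta\xi^T-\xi\delta^T$, a skew matrix of operator norm $|\xi|$. Put $j=1-\theta\cdot u$ and
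$$
F_2=jS(u+\theta)+(\theta\cdot Su)(u-\theta).
$$
This field is tangent. Because $(u-\theta)\cdot S(u+\theta)=-2\theta\cdot Su$ and $|u-\theta|^2=2j$, it equals $j$ times the component of $S(u+\theta)$ orthogonal to $u-\theta$. Thus $|F_2|\le2|\xi|j$, and
$$
\Phi(F_2)\le2|\xi|J. \tag{A.4}
$$

With $e=S\theta$, we can write $F_2=jSu+V_e+\{(e\cdot u)\theta-(\theta\cdot u)e\}$. Hence $\operatorname{div}F_2=-(d-1)e\cdot u$, whose posterior mean is $-(d-1)\rho z$. Next,
$$
x\cdot F_2=(1-tu_0-\tau\cdot v)\{c\,\xi\cdot v+cz-(t+u_0)|\xi|^2\}+(t\,\xi\cdot v-zu_0)(cu_0+\xi\cdot v-s).
$$
Put $\zeta=|\xi|^2\tau-z\xi$. Up to a linear function of $v$, which has mean zero, this expression equals
$$
c\{z|v|^2-(\tau\cdot v)(\xi\cdot v)\}-t\{|\xi|^2|v|^2-(\xi\cdot v)^2\}-u_0|\tau\wedge\xi|^2+u_0\,\zeta\cdot v .
$$
Consequently
$$
\Phi(F_2)=(d-1)z-cQ'+tQ+K|\tau\wedge\xi|^2-\frac K\rho\langle(u_0-\rho)\,\zeta\cdot v\rangle. \tag{A.5}
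$$

We have $\zeta\perp\xi$ and $|\zeta|=|\xi||\tau\wedge\xi|$, so $\langle(\zeta\cdot v)^2\rangle\le|\tau\wedge\xi|^2\rho Q/K$. By the Cauchy–Schwarz inequality, the last term of (A.5) has absolute value at most
$$
2\omega\big(tQ\cdot K|\tau\wedge\xi|^2\big)^{1/2}\le\omega\big(tQ+K|\tau\wedge\xi|^2\big).
$$
Combining this with (A.3)–(A.5) proves (3.2). ∎

### A.4. Proof of Lemma 3.2

Since $\delta\in\Omega$, we have $B=\int\delta\cdot N\,d\nu\ge0$. On $\Omega$, $1-u_0\le|v|\tan(D/2)$. So (A.1) and the assumption on $c$ give
$$
B=d-\frac K\rho\big\langle c|v|^2+(1-u_0)\,\xi\cdot v\big\rangle\le d .
$$
As $H\ge0$ and $Kz=B-H$,
$$
-H\le Kz\le d. \tag{A.6}
$$

Write $z_+=\max(z,0)$, and put
$$
q=\max\{1,|\tau|/\varepsilon\},\qquad\gamma=\tfrac14+\tfrac c{10}\in[0.32,0.35],\qquad\Gamma=tQ+K|\tau\wedge\xi|^2+Kz_+^2 .
$$
The right side of (3.2) is at most $q\gamma H$. We claim that
$$
\Gamma\le2q\gamma H. \tag{A.7}
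$$
If $z\ge0$, then $(d-1)z\ge dz/2\ge Kz^2/2$, and (A.7) follows from (3.2). If $z<0$, then $-(d-1)z\le\varepsilon^2H\le H/9$. In this case (3.2) gives $\Gamma\le\frac43(q\gamma+\frac19)H\le2q\gamma H$.

Suppose that $|\tau|\le\varepsilon$. Then $q=1$ and $t\ge0.94$. Since $Kty^2-2Kyz\ge-Kz_+^2/t$, identity (2.3) gives
$$
tG\ge ctH-\Gamma\ge(0.74c-0.5)H\ge0 .
$$

Suppose that $|\tau|>\varepsilon$. Using (A.6), (A.7) and $|\xi|\le0.72$, we find
$$
d|\xi|^2=\frac{K|\tau|^2|\xi|^2}{q^2}\le\frac{\Gamma+|\tau||\xi|H}{q^2}\le(0.7+\varepsilon|\xi|)H\le H .
$$
Since $(1+c)(1+y)\ge2$ for $0\le c\le1$, it follows that $2dy=2d|\xi|^2/(1+c)\le(1+y)H$. Now (2.4) gives $G\ge0$. ∎

### A.5. Proof of Theorem 3.1

Put $k=\cot r$ and $\varepsilon^2=d/K$, and note that $D\le2r\le2/k$. Under (3.3), $D^2\le1/10$. So $D\le\pi/6$ in both parts. We show that $g(\theta,K)>0$, for all $K$ in part (i) and for the stated $K$ in part (ii). Part (i) then follows from (2.2).

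*Case 1: $\varepsilon^2\ge\sin^2D/\cos D$.* Stein's identity for the field $V_\theta$ gives
$$
\varepsilon^2A(K)=\mathsf E(1-s^2)<1-A(K)^2 .
$$
The function $A\mapsto(1-A^2)/A$ is decreasing, so $A(K)<\cos D$. Since $\theta\cdot\delta\ge\cos D$, we get $g>0$.

*Case 2: $\varepsilon^2<\sin^2D/\cos D$.* Here $\varepsilon\le k/20$. In part (ii) this is the hypothesis, and in part (i) it follows from $\varepsilon<\tan D$. Also $\varepsilon<D/(\cos D)^{1/2}\le2.15/k$. Multiplying the two bounds gives $\varepsilon^2\le0.1075<1/9$.

Any two points of $\Omega$ have inner product at least $\cos D$. Hence $u_0\in[\cos D,1]$, $t\rho\ge\cos D$ and $\rho^2\ge\cos D$. It follows that $\omega<1/4$ and
$$
a=\frac{t\rho+\rho^2-1}{\rho}\ge2\cos D-1\ge0.732 .
$$
Applying (2.1) to both $\theta$ and $\delta$ in (3.1), we obtain
$$
H\ge k\int(1-\theta\cdot u)\{u_0+(1-u_0)\}\,d\nu=kJ .
$$

If $Kay>2d$, then $G>0$ by (2.4). Otherwise $y\le2\varepsilon^2/0.732<0.3$ and $|\xi|\le(2y)^{1/2}\le2.34\varepsilon\le k/8$. As $\tan(D/2)<0.3$, Lemma 3.2 applies and gives $G\ge0$. Near $x=-\theta$ we have $y>1$, so the first alternative holds there. Thus $2Kg=\mathsf EG>0$.

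Finally, if $r\le0.15$, then $D\le0.3$ and $\cot r>6.6>20\tan0.3$. ∎

### A.6. Proof of Theorem 3.2(i)

Constants in this proof depend only on $\Omega$. Choose a small $\eta>0$ with $\cos(r+3\eta)\ge2\eta$.

On the compact set of $x$ with $\max_{u\in\Omega}x\cdot u\ge\eta$, the maximizer $P=P(x)$ is unique and continuous. As $K\to\infty$, the posterior concentrates at $P$ uniformly on this set, so $\delta\to P$ and $\rho\to1$. The projection of $x$ on the cone generated by $\Omega$ is $(x\cdot P)P$. Therefore
$$
x\cdot u\le(x\cdot P)(P\cdot u),\qquad u\in\Omega. \tag{A.8}
$$

Suppose that $s\ge\eta$. Then $P\cdot\theta\ge\eta$ by (A.8). For large $K$ we have $t\ge\eta/2$, $a\ge\eta/2$ and $\omega\le1/4$. Moreover, $u\in\Omega$ and $u_0<\eta/4$ imply $x\cdot u\le\eta/2$, again by (A.8). Hence
$$
|m|\,\nu\{u_0<\eta/4\}\le Ce^{K\eta/2}.
$$

Some $u_1\in\partial\Omega$ has $x\cdot u_1\ge\eta$. Indeed, we may take $P$ if $x\notin\Omega$, while every point of $\Omega$ is within $r$ of the boundary. The part of $\partial\Omega$ within $\eta/4$ of $u_1$ has measure bounded below. Since $d\ge2$, it retains half of this measure after removal of a sufficiently small fixed ball about $\theta$. Thus $|m|J\ge C^{-1}e^{3K\eta/4}$. From (2.1) and (3.1), for large $K$,
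$$
H\ge\frac\eta4\int\theta\cdot N\,d\nu-2\nu\{u_0<\eta/4\}\ge\frac{\eta\cot r}{8}J .
$$
If $Kay>2d$, then $G>0$ by (2.4). Otherwise $y=O(K^{-1})$, and Lemma 3.2 applies with $k=\eta\cot r/8$. So $G\ge0$ on $\{s\ge\eta\}$ for large $K$.

Since $\Omega$ lies in a cap of radius $r$, there is a cap of radius $\eta$ whose points are within $r+3\eta$ of $\theta$ and at distance at least $\eta$ from $\Omega$. On it, $s\ge2\eta$ and $y\ge1-\cos\eta$, so $G\ge K/C$ for large $K$ by (2.4). On $\{s<\eta\}$ we have $|G|\le CK$, because $\rho\ge\cos r$. Integrating, and using $|g|\le2$ for bounded $K$, we obtain constants $c_1,c_2>0$ with
$$
\Lambda(K)g(\theta,K)\ge c_1e^{2\eta K}-c_2\qquad\text{for all }K>0,\ \theta\in\Omega .
$$

Let $\mathsf E_0$ refer to uniform sampling. By Section A.1, the right side of (2.2) is a positive multiple of $\mathsf E_0\{\Lambda(\kappa R)g(\theta,\kappa R)\}$. We have $\mathsf E_0R^2=n$ and $\mathsf E_0R^4=n^2+2n(n-1)/p\le2n^2$. Hölder's inequality gives $\mathsf E_0R\ge(n/2)^{1/2}$. By Jensen's inequality, the expectation is positive once $n\kappa^2$ is large. ∎

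### A.7. Proof of Theorem 3.2(ii), (iii) and Remark 3.2

*A local expansion.* We derive an expansion that will also be used for Theorem 4.1. Let $\Omega$ be any region and $p\ge2$. Let
$$
\Pi=\varphi^2(\sigma|_\Omega+\beta\sigma_\partial),\qquad0\le\beta=O(K^{-3/4}),
$$
where $\varphi$ is fixed, smooth and positive near $\Omega$. Put $\ell=2\log\varphi$ and $h=K^{-2/5}$. A quantity is called *negligible* if it is $O(K^{-j})$ for every $j$. Estimates up to (A.13) are uniform over $\theta\in\Omega$ and $|x-\theta|\le h$.

Define $\nu(du)=\varphi^2e^{Kx\cdot u}\sigma_\partial(du)/|m|$, with total mass $|\nu|$, and write $\tilde F=\varphi^2e^{Kx\cdot u}F/|m|$. The divergence theorem gives
$$
\Phi(F)=\rho^{-1}\langle F\cdot\nabla\ell\rangle+\Psi(F),\qquad
\Psi(F)=\int F\cdot N\,d\nu-\beta\int\operatorname{div}\tilde F\,d\sigma_\partial. \tag{A.9}
$$

The part of $\Omega$ within $1/K$ of $\theta$ contributes at least $C^{-1}K^{-d}e^{K-Kh^2/2}$ to $\int e^{Kx\cdot u}d\Pi$. If $|u-\theta|>3h$, the integrand is at most $e^{K-2Kh^2}$. So this range has negligible posterior mass and negligible $\nu$-mass. In particular, $\rho=1+O(h^2)$ and $|\delta-\theta|=O(h)$. Applying the divergence theorem to $We^{K\theta\cdot x}$ on the cap $|x-\theta|\le h$ gives, up to a negligible error,
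$$
2Kg(\theta,K)=\mathsf E\{G(X);\,|X-\theta|\le h\}. \tag{A.10}
$$

For tangent fields, $x\cdot F=(x-u)\cdot F$. Since $\beta Kh\to0$, fields with bounded $C^1$ norm satisfy $\Psi(F)=O(|\nu|)$ up to a negligible error. Let $e\perp\theta$ be a unit vector. For $|u-\theta|\le3h$,

- $F=V_e$ has $\operatorname{div}F=O(h)$ and $x\cdot F=e\cdot(x-u)+O(h^3)$;
- $F=\{e\cdot(u+x)\}V_e$ has $\operatorname{div}F=1+O(h^2)$ and $x\cdot F=(e\cdot x)^2-(e\cdot u)^2+O(h^4)$.

Write $\mathcal E=h^3+|\nu|/K$. Inserting these fields in (A.9) gives
$$
\langle e\cdot u\rangle=e\cdot x+\frac{e\cdot\nabla\ell(\theta)}K+O(\mathcal E),\qquad
\langle(e\cdot u)^2\rangle=(e\cdot x)^2+\frac1K+O(\mathcal E). \tag{A.11}
$$
Thus $|\delta-x|$ is both $O(h)$ and $O\{(1+|\nu|)/K\}$. It follows that the last three terms of (2.4) are $O(\mathcal E)$.

Let a prime denote projection on $\theta^\perp$. Since $Y=V_\theta+O(h^3)$, Taylor's formula along geodesics from $\theta$ gives
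$$
Y\cdot\nabla\ell(u)=-\nabla\ell(\theta)\cdot u'-\nabla^2\ell(\theta)(u',u')+O(h^3).
$$
By (2.4), (A.9) and (A.11),
$$
G=T(x)+(1+y)\Psi(Y)+O(\mathcal E), \tag{A.12}
$$
where, with all derivatives evaluated at $\theta$,
$$
T(x)=-\nabla\ell\cdot x'-\nabla^2\ell(x',x')-K^{-1}(|\nabla\ell|^2+\Delta\ell).
$$
We have $\mathsf E(e\cdot X)=0$ and $\mathsf E(e\cdot X)^2=A(K)/K$. Since $|\nabla\ell|^2+2\Delta\ell=4\Delta\varphi/\varphi$,
$$
\mathsf E\{T(X);\,|X-\theta|\le h\}=-\frac{4\Delta\varphi(\theta)}{K\varphi(\theta)}+o(K^{-1}). \tag{A.13}
$$

By Hoeffding's inequality, $\Pr\{|R/n-A(\kappa)|>\eta\}$ is exponentially small for each $\eta>0$. As $|g|\le2$, expansions of $g$ in powers of $K$ pass to (2.2) with $K$ replaced by $nI\{1+o(1)\}$.

*Part (ii) and Remark 3.2.* Let $p\ge3$, $\beta=0$ and $\varphi=1$. Suppose that near $\theta\in\partial\Omega$ the region coincides with a cap of radius $r$, where $\cot r=k_0K^{-1/2}$. Part (ii) is the case $k_0=0$. For Remark 3.2, take the intersection of such a cap with the cap of radius $1/4$ about $\theta$. The argument for (A.10) holds uniformly for these sets.

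Rescale by $Z=K^{1/2}(x-\theta)$ and $U=K^{1/2}(u-\theta)$, taking the first tangent coordinate along $N(\theta)$. The posterior density is proportional to $e^{-|U-Z|^2/2}$. In the limit, $Z=(Z_1,Z_\perp)$ is standard normal in $\mathbb R^d$. The posterior is normal with mean $Z$ and identity covariance, conditioned on $U_1\ge0$.

Write $M=M(Z_1)$. The limiting posterior mean is $(Z_1+M,Z_\perp)$, and the variance of $U_1$ is $1+M'(Z_1)$. The measure $K^{-1/2}\nu$ tends to $M$ times the normal law on $\{U_1=0\}$ with mean $Z_\perp$ and identity covariance.

We may pass to the limit under the expectation. If $\varrho\le|Z|$ is the distance from $Z$ to the rescaled region, the normalizing integral is at least $C^{-1}e^{-(\varrho+1)^2/2}$. The integrals of $|U|^je^{-|U-Z|^2/2}$ over the region and over its boundary are at most $C(1+|Z|)^{j+d}e^{-\varrho^2/2}$. All the rescaled terms are therefore bounded by $Ce^{C|Z|}$, while $Z$ has density at most $Ce^{-|Z|^2/2}$.

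On the boundary near $\theta$, equality holds in (2.1), so $Y\cdot N=(1-\theta\cdot u)(u_0\cot r+\delta\cdot N)$. By (2.4),
$$
KG\longrightarrow\tfrac12M(k_0+Z_1+M)(d-1+|Z_\perp|^2)-dM^2+\tfrac14M^4+M^2(1+M').
$$
We have $M'=-M(Z_1+M)$. Gaussian integration by parts for $M$ and $M^3$ gives
$$
\mathsf E\,M(Z_1+M)=\mu_2/2,\qquad\mathsf E\,M^2M'=-\mu_4/4 .
$$
Hence
$$
2K^2g(\theta,K)\longrightarrow(d-1)(k_0\mu_1-\mu_2/2).
$$
This proves part (ii) and Remark 3.2.

*Part (iii).* Write the prior density as $\varphi^2$, and take $\beta=0$. At a fixed interior point $\theta$, $|\nu|$ is negligible. So (A.10), (A.12) and (A.13) give $K^2g\to-2\Delta\varphi(\theta)/\varphi(\theta)$.

At a point $\theta$ in the relative interior of a facet, use the rescaling above. By (2.4) and (A.9), the only term of $G$ of order $K^{-1/2}$ is $\langle Y\cdot\nabla\ell\rangle$. Thus
$$
K^{1/2}G\to-\nabla\ell(\theta)\cdot(Z+MN),\qquad2K^{3/2}g\to-\mu_1\,\partial_N\ell(\theta).
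$$
The assertion follows unless $\Delta\varphi\le0$ in $\Omega$ and $\partial_N\varphi\le0$ on all facets. In that case the identity $\int_\Omega\Delta\varphi\,d\sigma=-\int\partial_N\varphi\,d\sigma_\partial$ forces both functions to vanish. Green's formula then shows that $\varphi$ is constant, and part (ii) applies. ∎

### A.8. Proof of Theorem 4.1

Admissibility follows from Lemma 2.1.

*The upper bound.* Outside an event of exponentially small probability, $\beta=n^{-3/4}$ is of exact order $K^{-3/4}$. We show that, up to a negligible error,
$$
\Psi(Y)\ge\beta|\nu|/2 \tag{A.14}
$$
for large $K$. Since $K^{-1}=o(\beta)$, this term absorbs the error $O(|\nu|/K)$ in (A.12), leaving $G\ge T-O(h^3)$. As $h^3=o(K^{-1})$, (A.10) and (A.13) give $g(\theta,K)\ge\{2\lambda-o(1)\}/K^2$ uniformly on $\Omega$. This implies (4.1).

To prove (A.14), write $\operatorname{div}F=\operatorname{div}_\partial F+N\cdot\nabla_NF$ on the boundary. The field $Y$ is the sum of $V_\delta$ and an infinitesimal rotation, so $N\cdot\nabla_NY=-u_0$. Hence
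$$
\Psi(Y)=\int\big\{(Y\cdot N)(1-\beta Kx\cdot N-\beta\,\partial_N\ell)+\beta u_0\big\}\,d\nu-\beta\int\operatorname{div}_\partial\tilde Y\,d\sigma_\partial. \tag{A.15}
$$
For $|u-\theta|\le4h$, both $u_0$ and the factor multiplying $Y\cdot N$ are $1+o(1)$, because $x\cdot N=(x-u)\cdot N=O(h)$.

Suppose first that $\partial\Omega$ is $C^2$; this includes all arcs. The last integral in (A.15) is the $\nu$-integral of $Y\cdot N$ times a bounded mean curvature factor. For $|u-\theta|\le4h$, we have $\theta\cdot N\ge-C|u-\theta|^2$ and $\delta\cdot N=O(h)$. Thus $Y\cdot N\ge-Ch^2$. Since $h^2=o(\beta)$, (A.14) follows.

Suppose next that $\Omega$ is convex and $d\ge2$. Then $Y\cdot N\ge0$ for $|u-\theta|\le4h$. Let $\chi\ge0$ be a smooth cutoff, equal to one for $|u-\theta|\le3h$ and to zero for $|u-\theta|\ge4h$, with gradient $O(h^{-1})$. Replacing $\tilde Y$ by $F=\chi\tilde Y$ changes the last integral negligibly. It therefore suffices to show that
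$$
\int\operatorname{div}_\partial F\,d\sigma_\partial\le0 .
$$

Consider a polytope containing $\Omega$ and close to it. It contains $\theta$ and $\delta$, so $F\cdot N\ge0$ on each facet. The facets are totally geodesic. Apply the divergence theorem on each of them. At a ridge between facets with normals $N_1$ and $N_2$, the inward conormals sum to a nonnegative multiple of $N_1+N_2$. Each ridge therefore makes a nonpositive contribution, which proves the inequality for the polytope.

Now let such polytopes decrease to $\Omega$. In local gnomonic coordinates, their boundaries are graphs of convex functions whose gradients converge boundedly almost everywhere. The inequality passes to the limit, and (A.14) is proved.

*Existence of $\varphi$.* Take the positive first Dirichlet eigenfunction of a small open neighbourhood of $\Omega$. As the neighbourhood decreases to $\Omega$, its eigenvalue tends to $\lambda_1(\Omega)$. Indeed, a subsequence of the normalized eigenfunctions converges weakly in $H^1(\mathbb S)$ and strongly in $L^2$. The limit vanishes outside $\Omega$. It belongs to $H_0^1$ of the interior because the boundary is Lipschitz [11, Chapter 3], so the variational formula for $\lambda_1(\Omega)$ applies.

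*The lower bound.* We follow the Fisher information argument of [1, 10]. Take a prior density $\psi^2$, where $\psi$ is smooth with compact support in the interior of $\Omega$. Given $K$, let $f$ be the marginal density of $X$. Then
$$
|\nabla f|^2/f^2=K^2\rho^2(1-c^2).
$$
The rotation fields $L_{ij}=x_i\partial_j-x_j\partial_i$ commute with integration against the Langevin kernel, and $|\nabla f|^2=\sum_{i<j}(L_{ij}f)^2$. The Cauchy–Schwarz inequality therefore gives
$$
\int|\nabla f|^2/f\,d\sigma\le4\int|\nabla\psi|^2\,d\sigma .
$$

The Bayes rule improves on $X$ in Bayes risk by
$$
\mathsf E(\rho-\rho c)=\mathsf E\,\frac{\rho^2(1-c^2)}{\rho+\rho c}.
$$
For fixed $\eta\in(0,1)$, the inequalities of Markov and Jensen give
$$
\Pr(\rho c<1-\eta)\le\eta^{-3}\mathsf E(1-\theta\cdot X)^3=O(K^{-3}).
$$
On the complementary event the denominator is at least $2(1-\eta)$. Hence the improvement is at most $\{2\int|\nabla\psi|^2d\sigma+o(1)\}/K^2$. Averaging over $R$ and taking the infimum over $\psi$ shows that every estimator has maximum risk at least $\mathcal R_0-\{2\lambda_1(\Omega)+o(1)\}/(nI)^2$. ∎
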